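# Inexact proximal point methods for variational inequalities with an arbitrarily small quadratic weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double regularization, such as the log-quadratic distance, is the sum of a barrier-like term and a quadratic term of weight $\mu$. Burachik and Dutta proved that the associated inexact proximal method solves maximal monotone variational inequalities on boxes when $\mu>1$. We prove convergence for every $\mu>0$, assuming that a solution exists and that three further conditions hold: the distance is monotone under translations (as are the usual second order kernels), the stepsizes are bounded away from zero and of bounded variation, and inexact iterates pass one additional error test. Paramonotonicity is not required. The residual of the last iterate is $o(k^{-1/2})$, and convergence is linear under metric subregularity. Examples with small $\mu$ show that the method can cycle if any one of the three conditions is omitted.

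**Key words.** maximal monotone operators, variational inequalities, interior proximal methods, double regularizations, log-quadratic distance, relative errors

**AMS subject classifications.** 47H05, 65K10, 90C25, 90C33

## 1. Introduction

Consider a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a box
$$C=\{x\in\mathbb R^n: a_i\le x_i\le b_i,\ i=1,\dots,n\},\qquad -\infty\le a_i<b_i\le+\infty,$$
whose interior meets the domain $D(T)$. The variational inequality problem $VIP(T,C)$ asks for $x^*\in C$ and $w^*\in T(x^*)$ with $\langle w^*,y-x^*\rangle\ge0$ for all $y\in C$. Its solution set $S$ is the set of zeros of $\hat T:=T+N_C$, where $N_C$ is the normal cone map. The operator $\hat T$ is maximal monotone [15].

Interior versions of the proximal point method [16] compute $x^k\in\operatorname{int}C$ from
$$0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),\tag{1.1}$$
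where $\lambda_k>0$ and $\nabla_1d$ is the gradient in the first variable of a distance-like function. We study the *double regularizations*
$$d(x,y)=\sum_{i=1}^nd_i(x_i,y_i)+\frac\mu2\|x-y\|^2.\tag{1.2}$$
The best known one is the log-quadratic distance on $\mathbb R^n_+$ of Auslender, Teboulle, and Ben-Tiba [2], for which $d_i(x,y)=xy-y^2-y^2\ln(x/y)$. The same authors introduced second order homogeneous kernels in [3], and Burachik and Svaiter [9] gave relative error criteria for them. The general class (1.2) is due to Silva and Eckstein [17]. The result closest to ours is that of Burachik and Dutta [6, Theorem 5.6(a)]: for $\mu>1$, the method with relative errors converges for every maximal monotone $T$ with $S\neq\emptyset$.

These analyses rest on the inequality
$$\langle\nabla_1d(x,y),z-x\rangle\le\frac{1+\mu}2\big(\|z-y\|^2-\|z-x\|^2\big)-\frac{\mu-1}2\|x-y\|^2,\qquad z\in C.\tag{1.3}$$
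For $\mu>1$ it shows that the distance from $x^k$ to each solution decreases and that the steps are square summable. Accordingly, the convergence theorems for this method and general maximal monotone operators that we know of all take $\mu\ge1$. For $\mu<1$ the distance to a solution can really increase. Indeed, for the log-quadratic distance (1.3) is an equality at $z=0$. If $T$ is a skew-symmetric matrix, then $0\in S$, and yet every nonzero step increases $\|x^k\|$.

Our aim is to prove convergence for **every $\mu>0$**. We need three hypotheses that are absent from [6]:

1. a step does not become cheaper when it is translated in its own direction (condition (D3));
2. the stepsizes, which are bounded away from zero as usual, have bounded variation (condition (3.1));
3. inexact iterates pass a third test, (E3). The constants in the two tests of [6] may then be arbitrary.

All three hold for the exact log-quadratic method with a constant stepsize. Under them, Theorem 5.4 shows that the whole sequence converges whenever $S\ne\emptyset$, bounds $\sum_k\|x^k-x^{k-1}\|^2$ with a constant independent of $T$, and gives a last-iterate rate. None of the three can be omitted from that theorem (section 7). For $\mu>1$, the theorem of [6] gives convergence without them, so it is not a special case of ours.

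The proof has two ingredients. The first is a nonincreasing energy, comparable to the squared step length, whose decrease controls the second differences of the iterates. It replaces the monotonicity of the residual in the quadratic method, which goes back to Brézis and Lions [5]. The second is geometric: monotonicity of $T$ forces large oscillations at very different speeds to be nearly orthogonal, and $\mathbb R^n$ has room for only a limited number of them.

Dimension-dependent bounds for proximal sequences are known in convex minimization, where the sequences are self-contracted [11, 4]. That property fails for general monotone operators. Our counting step uses a standard trace inequality (see [1]). Near orthogonality of increments is also used in [10], for self-approaching sequences.

Part (b) of [6, Theorem 5.6] concerns a rescaled Bregman distance, and we do not treat it. Recent work on Bregman methods includes [12], on relative errors when an interior zero exists, and [13], on optimistic multiplicative weights. These papers do not concern the distances (1.2).

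Section 2 contains definitions and the geometric lemma. Section 3 states the method, and section 4 gives examples of admissible distances. Convergence is proved in section 5. Section 6 shows how the error tests can always be met, and section 7 contains the examples of cycling.

## 2. Basic definitions

For a maximal monotone operator $A$ and $\varepsilon\ge0$, the *$\varepsilon$-enlargement* [7] is
$$A^\varepsilon(x)=\{v:\langle w-v,z-x\rangle\ge-\varepsilon\ \text{ for all }z\in\mathbb R^n,\ w\in A(z)\}.$$
We measure optimality by the residual
$$\operatorname{res}(x):=\|x-J(x)\|,\qquad J:=(I+\hat T)^{-1}.$$
Both $J$ and $I-J$ are nonexpansive [16]. Hence $\operatorname{res}$ is $1$-Lipschitz, and it vanishes exactly on $S$. We write $d_i'$ for the derivative of $d_i$ in its first variable.

**Definition 2.1.** A function $d$ of the form (1.2) on $\operatorname{int}C\times\operatorname{int}C$ is a *double regularization of weight $\mu>0$* if the following hold for every $i$ and all $x,y\in(a_i,b_i)$.

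- **(D1)** The function $d_i(\cdot,y)$ is convex and differentiable, $d_i(y,y)=d_i'(y,y)=0$, and $|d_i'(\cdot,y)|$ tends to $+\infty$ at each finite endpoint of $(a_i,b_i)$.
- **(D2)** $(z-x)\,d_i'(x,y)\le(z-y)(x-y)$ for every real $z\in[a_i,b_i]$.

It is *translation monotone* if, in addition,

- **(D3)** $d_i(x+t,y+t)\ge d_i(x,y)$ whenever $t(x-y)\ge0$ and $x+t,\,y+t\in(a_i,b_i)$.

Condition (D2) is the bound from [17] that underlies [6, Remark 4.2]. Summing it over $i$ gives (1.3), which we use in the form
$$\langle\nabla_1d(x,y),z-x\rangle\le(1+\mu)\langle x-y,z-x\rangle+\|x-y\|^2\qquad(x,y\in\operatorname{int}C,\ z\in C).\tag{2.1}$$
By (D1), $d(\cdot,y)$ is $\mu$-strongly convex with minimum value $0$ at $y$. In particular,
$$d(x,y)\ge\frac\mu2\|x-y\|^2,\qquad \|\nabla_1d(x,y)\|\ge\mu\|x-y\|.\tag{2.2}$$

The next property of enlargements is known (see [8]).

**Lemma 2.2.** *If $A$ is maximal monotone and $v^j\in A^{\varepsilon_j}(x^j)$ for $j=1,2$, then $\langle v^1-v^2,x^1-x^2\rangle\ge-2(\varepsilon_1+\varepsilon_2)$.*

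*Proof.* Let $(\bar x,\bar v)$ be the midpoint of the two pairs. For $w\in A(z)$,
$$\langle w-\bar v,z-\bar x\rangle\ge-\tfrac12(\varepsilon_1+\varepsilon_2)-\tfrac14\langle v^1-v^2,x^1-x^2\rangle .$$
By maximality, the infimum of the left side over the graph of $A$ is nonpositive. ∎

For a sequence $\{x^k\}_{k\ge0}$ we write $\Delta^k:=x^k-x^{k-1}$. The following lemma takes the place of Fejér monotonicity. It does not assume that the sequence is bounded.

**Lemma 2.3.** *Let $\{x^k\}_{k\ge0}\subset\mathbb R^n$, $z\in\mathbb R^n$, $M\ge1$, and real numbers $\{U_k\}_{k\ge1}$ satisfy, for all $i>k\ge1$,*

(a) $\|\Delta^k\|^2\le U_k\le M\|\Delta^k\|^2$ *and* $U_{k+1}+\|\Delta^{k+1}-\Delta^k\|^2\le U_k$;

(b) $\langle\Delta^k,x^k-z\rangle\le MU_k$;

(c) $\langle\Delta^k,x^k-x^i\rangle\le M\big(U_k+\sqrt{U_i}\,\|x^k-x^i\|\big)$.

*Then, for some $\beta$ depending only on $M$,*
$$\sum_{k\ge1}U_k\le(2n)^{\beta n}\big(\|x^0-z\|^2+U_1\big).$$

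*Proof.* We may take $z=0$ and $U_1>0$. In this proof $\lesssim$ hides a positive factor depending only on $M$. Put
$$Q_k:=\|x^0\|^2+U_1+\sum_{i=1}^kU_i\qquad(k\ge0).$$
By (b), $\|x^k\|^2\le\|x^{k-1}\|^2+2MU_k$, and so
$$\|x^k\|^2\le2MQ_k.\tag{2.3}$$

Let $\theta:=16M^3/(16M^3+1)$. We divide the indices into blocks on which the nonincreasing sequence $U_k$ is almost constant. Starting with $p_0=1$, set
$$u_j:=U_{p_j},\qquad I_j:=\{k\ge p_j:U_k>\theta u_j\},\qquad r_j:=\max I_j,\qquad p_{j+1}:=r_j+1.$$
Step 1 shows that each $I_j$ is finite. We stop if $U_{p_{j+1}}=0$, since all later terms then vanish. Note that $u_{j+1}\le\theta u_j$.

*Step 1: a single block.* Let $p=p_j$, $r\in I_j$, and $q=\sum_{k=p}^rU_k$, so that $q\ge(r-p+1)\theta u_j$. Summation by parts gives
$$\sum_{k=p}^r\Delta^k(\Delta^k)^{\top}=\sum_{i=p-1}^rb^i(x^i)^{\top},\tag{2.4}$$
where $b^{p-1}=-\Delta^p$, $b^r=\Delta^r$, and $b^i=\Delta^i-\Delta^{i+1}$ for $p\le i<r$. By (a) and the Cauchy–Schwarz inequality,
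$$\sum_{i=p-1}^r\|b^i\|\le2\sqrt{u_j}+\sqrt{(r-p)(1-\theta)u_j}\le2\sqrt{u_j}+\frac{\sqrt q}{4M^{3/2}}\le3\sqrt q.\tag{2.5}$$

Suppose that $q\ge Q_{p-1}$, so that $Q_r\le2q$. Taking traces in (2.4) and using (2.3) and (2.5), we get
$$\frac qM\le2\sqrt{Mq}\,\Big(2\sqrt{u_j}+\frac{\sqrt q}{4M^{3/2}}\Big),$$
that is, $q\le64M^3u_j$. Since $u_j\le U_1\le Q_{p-1}$, we have $q\le64M^3Q_{p-1}$ in all cases. This bound does not depend on $r$, so $I_j$ is finite.

Define
$$q_j:=\sum_{k\in I_j}U_k,\qquad R_j:=\sqrt{Q_{r_j}},\qquad\alpha_j:=\sqrt{q_j}/R_j\in(0,1].$$
Then $|I_j|\le2q_j/u_j$ and
$$\ln\frac{Q_{r_j}}{Q_{p_j-1}}\le\frac{q_j}{Q_{p_j-1}}\le65M^3\alpha_j^2 .$$
The left side telescopes, so it suffices to prove that $\sum_j\alpha_j^2\lesssim n\ln(2n)$.

*Step 2: two distant blocks.* Let $l\ge j+2$ and $p_l-1\le i\le r_l$. Then $i>r_j$ and $U_i\le u_{l-1}$. Fix $y\in\{0,x^i\}$ and put $s_k=\langle\Delta^k,x^k-y\rangle$ for $k\in I_j$. By (b), (c), and (2.3), the positive parts satisfy
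$$s_k^+\lesssim u_j+\sqrt{u_{l-1}}\,R_l .$$
On the other hand, $2s_k\ge\|x^k-y\|^2-\|x^{k-1}-y\|^2$, and therefore
$$-\sum_{k\in I_j}s_k\le\tfrac12\big\langle x^{p_j-1}-x^{r_j},\,x^{p_j-1}+x^{r_j}-2y\big\rangle\lesssim R_jR_l .$$
These two estimates bound $\sum|s_k|=2\sum s_k^+-\sum s_k$. The values of $s_k$ for the two choices of $y$ differ by $\langle\Delta^k,x^i\rangle$. Using $|I_j|\le 2q_j/u_j$ and $q_j\le R_jR_l$, we obtain
$$\sum_{k\in I_j}|\langle\Delta^k,x^i\rangle|\lesssim R_l\Big(R_j+\frac{q_j\sqrt{u_{l-1}}}{u_j}\Big).\tag{2.6}$$

Let $G_j:=\sum_{k\in I_j}\Delta^k(\Delta^k)^\top$. Apply (2.4) and (2.5) to the whole block $I_l$, and then use (2.6):
$$\operatorname{tr}(G_jG_l)=\sum_{i=p_l-1}^{r_l}\sum_{k\in I_j}\langle\Delta^k,b^i\rangle\langle\Delta^k,x^i\rangle\lesssim\sqrt{u_jq_l}\;R_l\Big(R_j+\frac{q_j\sqrt{u_{l-1}}}{u_j}\Big).$$
The matrices $A_j:=G_j/\operatorname{tr}G_j$ are positive semidefinite with trace one. Since $\operatorname{tr}G_j\ge q_j/M$, $u_j\le\theta^jR_j^2$, and $u_{l-1}\le\theta^{l-j-1}u_j$, it follows that
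$$\operatorname{tr}(A_jA_l)\lesssim\frac1{\alpha_l}\Big(\frac{\theta^{j/2}}{\alpha_j^2}+\theta^{(l-j-1)/2}\Big).\tag{2.7}$$

*Step 3: counting.* For $t\in(0,1]$, let $N(t)$ be the number of indices $j$ with $\alpha_j\ge t$. By (2.7) there is an integer $m\ge2$, with $m\lesssim\ln(2n/t)$, such that
$$\operatorname{tr}(A_jA_l)<\frac1{2n}\qquad\text{whenever }\alpha_j,\alpha_l\ge t,\quad j\ge m-1,\quad l\ge j+m.$$
Suppose that $N(t)\ge2nm$. Among the indices with $\alpha_j\ge t$, select the $m$th, the $2m$th, and so on up to the $2nm$th. Let $A$ be the sum of the $2n$ corresponding matrices. As $\operatorname{tr}(A_j^2)\le1$,
$$4n^2=(\operatorname{tr}A)^2\le n\operatorname{tr}(A^2)<n\Big(2n+\frac{4n^2}{2n}\Big)=4n^2,$$
which is impossible. Hence $N(t)\lesssim n\ln(2n/t)$, and
$$\sum_j\alpha_j^2=\int_0^12tN(t)\,dt\lesssim n\ln(2n).\qquad∎$$

## 3. Inexact proximal point method

Let $d$ be a double regularization of weight $\mu>0$, and let $x^0\in\operatorname{int}C$. We use the iteration of [6]. Given $x^{k-1}$ and $\lambda_k>0$, it finds $\tilde x^k,x^k\in\operatorname{int}C$, $\tilde v^k\in\mathbb R^n$, and $\varepsilon_k\ge0$ with
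$$\tilde v^k\in T^{\varepsilon_k}(\tilde x^k),\tag{B1}$$
$$g^k:=\nabla_1d(x^k,x^{k-1})=-\lambda_k\tilde v^k.\tag{B2}$$
By (D1), $\nabla_1d(\cdot,x^{k-1})$ is a bijection from $\operatorname{int}C$ onto $\mathbb R^n$ with a $1/\mu$-Lipschitz inverse. Thus the extragradient step (B2) determines $x^k$ from $\tilde v^k$.

The step is *exact* if $\tilde x^k=x^k$ and $\varepsilon_k=0$, which is (1.1). An exact step exists and is unique. Indeed, the closure $f$ of $d(\cdot,x^{k-1})$ is essentially smooth, so $\partial f$ has domain $\operatorname{int}C$. The operator $\lambda_kT+\partial f$ is maximal monotone [15] and strongly monotone, and so it has exactly one zero.

Our condition on the stepsizes is
$$\inf_k\lambda_k>0,\qquad\sum_k|\lambda_{k+1}-\lambda_k|<\infty.\tag{3.1}$$
It holds for constant stepsizes and for bounded nondecreasing ones. It implies that $L:=\sup_k\lambda_k/\inf_k\lambda_k$ is finite.

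Fix $c_1,c_2\ge0$, $\sigma\in[0,1)$, and a summable sequence $\{\eta_k\}\subset[0,1]$. With $\Delta^0:=0$, define the tolerance
$$t_k:=\frac\mu8\Big(\sigma\min\big\{\|\Delta^k\|^2,\|\Delta^k-\Delta^{k-1}\|^2\big\}+\eta_k\|\Delta^k\|^2\Big).$$

**Definition 3.1.** A sequence generated by (B1)–(B2) is *admissible* if
$$\|\tilde x^k-x^k\|^2\le c_1\|\Delta^k\|^2\qquad(k\ge1),\tag{E1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)\le c_2\|\Delta^k\|^2\qquad(k\ge1),\tag{E2}$$
$$B_k:=-\lambda_k\langle\tilde v^k-\tilde v^{k-1},\Delta^k\rangle\le t_k+t_{k-1}\qquad(k\ge2).\tag{E3}$$

Up to the normalization of the constants, (E1) and (E2) are the tests of [9] and [6, Definition 3.1]. The argument based on (1.3) needs $c_2<(\mu-1)/2$, whereas our $c_2$ is arbitrary. Test (E3) says that consecutive pairs $(x^k,\tilde v^k)$ are almost monotonically related. A sequence of exact steps is always admissible. Section 6 gives a rule that produces admissible inexact sequences.

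## 4. Examples of translation monotone distances

### 4.1. Second order homogeneous kernels

Let $h$ be convex and differentiable on $(0,\infty)$, with
$$h(1)=0,\qquad\lim_{t\downarrow0}h'(t)=-\infty,\qquad1-\frac1t\le h'(t)\le t-1,\tag{4.1}$$
and set $d_i(x,y)=y^2h(x/y)$ on $(0,\infty)$. These are the kernels of [3], normalized so that $h''(1)=1$. With this normalization, the parameter restriction [6, (4.10)] reads $\mu>1$.

**Proposition 4.1.** *Such a function $d_i$ satisfies (D1) and (D2). If $h$ is $C^2$ and $h''$ is nonincreasing, it also satisfies (D3).*

*Proof.* Condition (D1) is clear. By homogeneity, (D2) reduces to $(z-t)h'(t)\le(z-1)(t-1)$ for $z\ge0$ and $t>0$. Both sides are affine in $z$, and the two bounds in (4.1) compare their values at $z=0$ and their slopes. For (D3), Taylor's formula gives
$$d_i(y+u,y)=u^2\int_0^1(1-s)\,h''(1+su/y)\,ds.$$
If $tu\ge0$ and $y+t>0$, then $u/(y+t)\le u/y$. So replacing $y$ by $y+t$ does not decrease the integral. ∎

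The proposition covers the three standard kernels
$$t-\ln t-1,\qquad t\ln t-t+1,\qquad2(\sqrt t-1)^2.$$
The first gives the log-quadratic distance, with $d_i'(x,y)=(x-y)y/x$.

### 4.2. General boxes

Conditions (D2) and (D3) are preserved when the interval is translated, reflected, or shortened, and when two functions are averaged. This handles all half-lines. On a bounded interval $(a,b)$, any $h$ as in the second part of Proposition 4.1 gives a function
$$d_i(x,y)=\frac{(y-a)^2}2\,h\Big(\frac{x-a}{y-a}\Big)+\frac{(b-y)^2}2\,h\Big(\frac{b-x}{b-y}\Big)$$
satisfying (D1)–(D3). On $\mathbb R$ one takes $d_i(x,y)=(x-y)^2/2$.

## 5. Convergence analysis

Throughout this section $d$ is a translation monotone double regularization of weight $\mu>0$. A *parameter constant* is a number depending only on $\mu,c_1,c_2,\sigma,\{\eta_k\}$, and $\{\lambda_k\}$. Put $K:=2+\mu/2+1/\mu$ and
$$V(x,y):=\langle\nabla_1d(x,y),x-y\rangle-d(x,y),\qquad W(x,y):=\min\{V(x,y),\,K\|x-y\|^2\}.$$
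Strong convexity gives
$$\frac\mu2\|x-y\|^2\le W(x,y)\le K\|x-y\|^2.\tag{5.1}$$

**Lemma 5.1.** *For all $x,y,w\in\operatorname{int}C$,*
$$\langle\nabla_1d(x,y),w-x\rangle-d(w,x)\le W(x,y)-\frac\mu4\|w-2x+y\|^2.$$

*Proof.* We treat the two terms in the definition of $W$ in turn. Fix $i$, let $s=x_i-y_i$ and $u=w_i-x_i$, and put
$$f(t)=d_i(y_i+t,y_i)+\frac\mu2t^2,\qquad F(t)=d_i(x_i+t,x_i)+\frac\mu2t^2,\qquad g=f'(s).$$
We claim that
$$gu-F(u)\le gs-f(s)-\frac\mu2(u-s)^2.\tag{5.2}$$
If $su>0$, then $y_i+u$ lies between $y_i$ and $w_i$. By (D3) and strong convexity,
$$F(u)\ge f(u)\ge f(s)+g(u-s)+\frac\mu2(u-s)^2,$$
which is (5.2). If $su\le0$, then $u\,d_i'(x_i,y_i)\le0$, so $gu\le\mu su$. Hence
$$gu-F(u)\le\mu su-\frac\mu2u^2=\frac\mu2s^2-\frac\mu2(u-s)^2,$$
and (5.2) follows from $gs-f(s)\ge\mu s^2/2$. Summing (5.2) over $i$ proves the assertion with $V$ in place of $W$.

Next let $e=w-2x+y$. By (2.1) with $z=w$ and by (2.2), the left side of the assertion is at most
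$$\Big(2+\frac\mu2\Big)\|x-y\|^2+\langle x-y,e\rangle-\frac\mu2\|e\|^2\le K\|x-y\|^2-\frac\mu4\|e\|^2.\qquad∎$$

**Proposition 5.2.** *Assume (3.1). For every admissible sequence there are numbers $U_k$ satisfying condition (a) of Lemma 2.3, with $M$ a parameter constant.*

*Proof.* Write $V_k=V(x^k,x^{k-1})$ and $W_k=W(x^k,x^{k-1})$. For $k\ge2$ let $\rho_k=\lambda_k/\lambda_{k-1}$ and $e^k=\Delta^k-\Delta^{k-1}$. By (B2), $B_k=\langle g^k-\rho_kg^{k-1},\Delta^k\rangle$, so
$$V_k=B_k+\rho_k\langle g^{k-1},\Delta^k\rangle-d(x^k,x^{k-1}).\tag{5.3}$$

The inequality
$$\rho\langle g^{k-1},\Delta^k\rangle-d(x^k,x^{k-1})\le W_{k-1}-\frac\mu4\|e^k\|^2$$
holds for $\rho=1$ by Lemma 5.1. It holds for $\rho=0$ by (2.2), (5.1), and $\|e^k\|^2\le2\|\Delta^k\|^2+2\|\Delta^{k-1}\|^2$. It therefore holds for all $\rho\in[0,1]$. When $\rho_k>1$, we bound the extra term $(\rho_k-1)\langle g^{k-1},\Delta^k\rangle$ by (2.1). Together with (5.3) and (E3), this gives
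$$W_k\le W_{k-1}+t_{k-1}+t_k-\frac\mu4\|e^k\|^2+(\rho_k-1)^+\Big((2+\mu)\|\Delta^{k-1}\|^2+(1+\mu)\|\Delta^{k-1}\|\|e^k\|\Big).$$

Set $Y_k=W_k+t_k$ and $b=(1-\sigma)\mu/8$. By (5.1),
$$2t_k\le\frac{\sigma\mu}4\|e^k\|^2+\frac{\eta_k}2Y_k.$$
By Young's inequality, (5.1), and $\rho_k\le L$, the term containing $(\rho_k-1)^+$ is at most $b\|e^k\|^2+c(\rho_k-1)^+Y_{k-1}$ for a parameter constant $c$. Consequently,
$$Y_k+b\|e^k\|^2\le(1+\xi_k)Y_{k-1},\qquad1+\xi_k:=\frac{1+c(\rho_k-1)^+}{1-\eta_k/2}.$$
The numbers $\xi_k$ are nonnegative, and they are summable by (3.1). Define
$$U_k:=\frac{Y_k}{b}\prod_{j>k}(1+\xi_j).$$
Then $U_k+\|e^k\|^2\le U_{k-1}$. The two bounds on $U_k$ follow from $\frac\mu2\|\Delta^k\|^2\le Y_k\le(K+\frac\mu4)\|\Delta^k\|^2$. ∎

**Proposition 5.3.** *In the setting of Proposition 5.2, the parameter constant $M$ can be enlarged so that condition (b) of Lemma 2.3 holds for every $z\in S$, condition (c) holds, and*
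$$\operatorname{res}(x^k)\le M\|\Delta^k\|.\tag{5.4}$$

*Proof.* Let $w\in\hat T(z)$. Since $\tilde x^k\in C$, (B1) and the definition of $N_C$ give $\langle w-\tilde v^k,z-\tilde x^k\rangle\ge-\varepsilon_k$. Using (B2), (E2), and (2.1), we find
$$\begin{aligned}\lambda_k\langle w,\tilde x^k-z\rangle&\le\lambda_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)+\langle g^k,z-x^k\rangle\\&\le(1+c_2)\|\Delta^k\|^2+(1+\mu)\langle\Delta^k,z-x^k\rangle.\end{aligned}\tag{5.5}$$
For $z\in S$ and $w=0$, this gives (b).

Let $c_3=1+c_2+(1+\mu)\sqrt{c_1}$. By (E1), inequality (5.5) also yields
$$\hat v^k:=-\frac{1+\mu}{\lambda_k}\Delta^k\in\hat T^{\hat\varepsilon_k}(\tilde x^k),\qquad\hat\varepsilon_k:=\frac{c_3}{\lambda_k}\|\Delta^k\|^2.\tag{5.6}$$
Apply Lemma 2.2 to the indices $k$ and $i$, and multiply by $\lambda_k/(1+\mu)$:
$$\langle\Delta^k,\tilde x^k-\tilde x^i\rangle\le L\|\Delta^i\|\,\|\tilde x^k-\tilde x^i\|+2c_3L\big(\|\Delta^k\|^2+\|\Delta^i\|^2\big).$$
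By (E1), replacing $\tilde x^k-\tilde x^i$ by $x^k-x^i$ on both sides costs at most $L\sqrt{c_1}(\|\Delta^k\|+\|\Delta^i\|)^2$. For $i>k$ we have $\|\Delta^i\|^2\le U_i\le U_k$, and (c) follows.

Finally, test (5.6) against $\tilde x^k-J(\tilde x^k)\in\hat T(J(\tilde x^k))$. This gives
$$\operatorname{res}(\tilde x^k)^2\le\|\hat v^k\|\operatorname{res}(\tilde x^k)+\hat\varepsilon_k,$$
so $\operatorname{res}(\tilde x^k)\le\|\hat v^k\|+\sqrt{\hat\varepsilon_k}$. Since $\operatorname{res}$ is $1$-Lipschitz, (E1) implies (5.4). ∎

We can now prove the main result.

**Theorem 5.4.** *Let $T$ be maximal monotone on $\mathbb R^n$, let $C$ be a box with $D(T)\cap\operatorname{int}C\ne\emptyset$, and suppose that the solution set $S$ of $VIP(T,C)$ is nonempty. Let $d$ be a translation monotone double regularization of any weight $\mu>0$, and let the stepsizes satisfy (3.1). Then every admissible sequence has the following properties.*

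(i) *The sequences $\{x^k\}$ and $\{\tilde x^k\}$ converge to the same solution of $VIP(T,C)$.*

(ii) *For a parameter constant $\beta$,*
$$\sum_{k\ge1}\|x^k-x^{k-1}\|^2\le\Gamma:=(2n)^{\beta n}\big(\operatorname{dist}(x^0,S)^2+\|x^1-x^0\|^2\big).$$

(iii) *$\operatorname{res}(x^k)^2\le\Gamma/k$ for all $k\ge1$, and $\operatorname{res}(x^k)=o(k^{-1/2})$.*

*Proof.* By Propositions 5.2 and 5.3, Lemma 2.3 applies with $z$ the point of $S$ nearest to $x^0$. Since $U_1\le M\|\Delta^1\|^2$ and $2n\ge2$, we may enlarge $\beta$ so that $M^2\sum_kU_k\le\Gamma$. This proves (ii).

The sequence $U_k$ is nonincreasing and summable, so $kU_k\le\sum_jU_j$ and $kU_k\to0$. Now (iii) follows from (5.4).

For each $z\in S$, condition (b) gives $\|x^k-z\|^2\le\|x^{k-1}-z\|^2+2MU_k$. As $\sum_kU_k<\infty$, the sequence $\|x^k-z\|$ converges. In particular, $\{x^k\}$ has an accumulation point $x^*$, and $x^*\in S$ by (iii). Taking $z=x^*$ shows that $x^k\to x^*$. By (E1), also $\tilde x^k\to x^*$. ∎

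**Corollary 5.5.** *Under the assumptions of Theorem 5.4, let $x^*=\lim_k x^k$. Suppose that $\hat T$ is metrically subregular at $x^*$ for $0$, that is, there is $\gamma>0$ with $\operatorname{dist}(x,S)\le\gamma\operatorname{dist}(0,\hat T(x))$ for all $x$ near $x^*$. Then $x^k\to x^*$ R-linearly.*

*Proof.* We have $J(x^m)\to x^*$ and $x^m-J(x^m)\in\hat T(J(x^m))$. Hence, for large $m$,
$$\operatorname{dist}(x^m,S)\le(1+\gamma)\operatorname{res}(x^m)\le(1+\gamma)M\sqrt{U_m}.$$
Apply Lemma 2.3 to $\{x^k\}_{k\ge m}$, with $z$ the point of $S$ nearest to $x^m$. It gives $\sum_{k>m}U_k\le cU_m$ with $c$ independent of $m$. Therefore
$$\sum_{k>m}U_k\le\frac c{1+c}\sum_{k\ge m}U_k .$$
So $U_m$ decays geometrically, and so does $\|x^m-x^*\|\le\sum_{k>m}\sqrt{U_k}$. ∎

If $T$ is affine, the graph of $\hat T$ is a finite union of polyhedra, and such maps are metrically subregular [14]. Thus the exact log-quadratic method with a constant stepsize converges linearly on every solvable monotone linear complementarity problem, for every $\mu>0$.

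*Remark 5.6.* If $\mu>1$ and $c_2<(\mu-1)/2$, summing (5.5) with $w=0$ bounds $\sum_k\|\Delta^k\|^2$ by a parameter constant times $\operatorname{dist}(x^0,S)^2$. In that range, (ii) and (iii) hold with a constant independent of $n$.

## 6. A specific implementation

Test (E3) involves two consecutive steps, so a careless step could make it impossible to pass at the next iteration. The following acceptance rule prevents this. Assume (3.1), and put
$$K_1=L+\frac{L^2(1+\mu)^2}{2\mu},\qquad K_2=L+2K_1+\frac{2+\mu}{2\mu^2},\qquad\kappa=\frac1{2K_2+\mu},\qquad\omega_k=\frac{\kappa\mu\eta_k}8.$$
We accept a step satisfying (B1)–(B2) when
$$4L\lambda_k\varepsilon_k\le t_k,\qquad\|\tilde x^k-x^k\|\le\omega_k\min\Big\{\operatorname{dist}(x^k,\operatorname{bdry}C),\ \frac{\|\Delta^k\|^2}{\|g^k\|+\|g^{k-1}\|}\Big\}.\tag{6.1}$$
Here $g^0:=0$, and the quotient is read as $0$ if $\Delta^k=0$.

**Theorem 6.1.** *Let $d$ be a double regularization of weight $\mu>0$, and assume (3.1).*

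(i) *The exact step satisfies (6.1), whatever the earlier steps were. If $\eta_k>0$ and $x^{k-1}\notin S$, so does every triple $(\tilde x^k,\tilde v^k,\varepsilon_k)$ satisfying (B1) that is close enough to the exact one.*

(ii) *A sequence satisfying (B1), (B2), and (6.1) for all $k$ is admissible with $c_1=1$ and $c_2=\mu/4$.*

*Proof.* (i) At the exact step both left sides in (6.1) vanish. If $x^{k-1}\notin S$, the exact step has $\Delta^k\ne0$, so both right sides are positive when $\eta_k>0$. The claim follows because $x^k$ depends continuously on $\tilde v^k$.

(ii) Let $\delta^k=\tilde x^k-x^k$. We have $\kappa\le1/2$, $\omega_k\|\Delta^k\|^2\le\kappa t_k$, and $t_k\le\frac\mu4\|\Delta^k\|^2$. By (2.2), $\|\delta^k\|\le\omega_k\|\Delta^k\|/\mu$, which gives (E1). The left side of (E2) is at most $t_k/4+\kappa t_k\le t_k$, which gives (E2).

For (E3), keep the notation $\rho_k$ and $V_k$ of section 5. Lemma 2.2 gives
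$$\langle g^k-\rho_kg^{k-1},\,\Delta^k+\delta^k-\delta^{k-1}\rangle\le2\lambda_k(\varepsilon_k+\varepsilon_{k-1})\le\tfrac12(t_k+t_{k-1}).$$
By (6.1), it follows that
$$B_k\le\big(\tfrac12+\kappa L\big)(t_k+t_{k-1})+\langle g^k,\delta^{k-1}\rangle.\tag{6.2}$$
If $\omega_{k-1}=0$, then $\delta^{k-1}=0$ and (E3) holds. Otherwise, let $z=x^{k-1}+\delta^{k-1}/(2\omega_{k-1})$. Then $2z-x^{k-1}\in C$, $z\in\operatorname{int}C$, and $\|z-x^{k-1}\|\le\|\Delta^{k-1}\|/(2\mu)$. By convexity, and by (2.1) tested at $2z-x^{k-1}$,
$$d(z,x^{k-1})\le\langle\nabla_1d(z,x^{k-1}),z-x^{k-1}\rangle\le(2+\mu)\|z-x^{k-1}\|^2.$$
Convexity also gives $\langle g^k,z-x^{k-1}\rangle\le V_k+d(z,x^{k-1})$. Moreover, (5.3), (2.1), and (2.2) give $V_k\le B_k+K_1\|\Delta^{k-1}\|^2$. Combining these,
$$\langle g^k,\delta^{k-1}\rangle\le2\omega_{k-1}B_k+\kappa(K_2-L)\,t_{k-1}.$$
Substituting in (6.2) yields
$$(1-2\omega_{k-1})B_k\le\big(\tfrac12+\kappa K_2\big)(t_k+t_{k-1}).$$
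Since $\frac12+\kappa K_2=1-\kappa\mu/2\le1-2\omega_{k-1}$, (E3) follows. ∎

## 7. Examples of cycling

In this section $C=\mathbb R^n_+$. We say that the method *can cycle* if it generates a nonconstant periodic sequence $\{x^k\}$ for some maximal monotone $T$ such that $D(T)\cap\operatorname{int}C\ne\emptyset$ and $S$ is a singleton. Such a sequence has an accumulation point that is not a solution.

We use the following observation. Suppose that finitely many pairs $(p^k,v^k)\in\operatorname{int}C\times\mathbb R^n$ satisfy
$$\langle v^k-v^l,p^k-p^l\rangle>0\qquad(k\ne l).\tag{7.1}$$
For small $\gamma>0$ the pairs $(p^k,v^k-\gamma p^k)$ form a monotone set, which has a maximal monotone extension $T_0$. The operator $T=T_0+\gamma I$ is maximal and strongly monotone, and $v^k\in T(p^k)$. For this $T$, the set $S$ is a singleton.

We begin with the role of (E3).

**Proposition 7.1.** *Let $d$ be the log-quadratic distance on $\mathbb R^2_+$, $\lambda_k=1$, $c_1=1$, and $c_2>(\mu-1)/2$. With only the tests (E1) and (E2), the method can cycle. In particular, for $0<\mu<1$ it can cycle with $c_2=0$.*

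*Proof.* Let $x^k$ alternate between $(1,\frac14)$ and $(\frac14,1)$. Put $\tilde v^k=-g^k$, $\varepsilon_k=0$, and $\tilde x^k=\omega x^{k-1}$. A calculation gives
$$\langle g^k,x^k\rangle=\frac{\mu-1}2\|\Delta^k\|^2,\qquad\|x^k\|^2=\frac{17}{16}<\frac{18}{16}=\|\Delta^k\|^2.$$
So (E1) and (E2) hold for small $\omega>0$. The two pairs $(\tilde x^k,\tilde v^k)$ satisfy (7.1), because
$$\langle\tilde v^1-\tilde v^2,\tilde x^1-\tilde x^2\rangle=\omega\big(\langle g^1,\Delta^1\rangle+\langle g^2,\Delta^2\rangle\big)>0.\qquad∎$$

The other two hypotheses are needed even for exact steps. The next lemma reduces this to checking monotonicity between consecutive iterates.

**Lemma 7.2.** *Let $d_1,\dots,d_m$ satisfy (D1) and (D2) on $(0,\infty)$. Let $\{y^k\}_{k\in\mathbb Z}\subset(0,\infty)^m$ and $\{\lambda_k\}_{k\in\mathbb Z}\subset(0,1]$ have a common period, and put $w_i^k=-d_i'(y_i^k,y_i^{k-1})/\lambda_k$. Suppose that*
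$$\langle w^{k+1}-w^k,y^{k+1}-y^k\rangle>0\quad\text{for all }k.\tag{7.2}$$
*Then one can append finitely many log-quadratic coordinates so that, for all sufficiently small $\mu>0$, the exact method with these stepsizes can cycle.*

*Proof.* Choose $\delta>0$ so that $3\delta^2$ is smaller than all the products in (7.2). Then choose $a$ with
$$\delta a-7\delta^2>\max_{k,l}|\langle w^k-w^l,y^k-y^l\rangle|.$$
For an appended coordinate $z^k$, put $v^k=-(z^k-z^{k-1})z^{k-1}/(\lambda_kz^k)$. The update
$$z^k=\frac{(z^{k-1})^2}{z^{k-1}+\lambda_k\delta}\tag{7.3}$$
gives $v^k=\delta$ and $0<z^{k-1}-z^k<\delta$. Let $\underline\lambda=\min_k\lambda_k$. On $(0,a]$ the update multiplies $z^{k-1}$ by at most $a/(a+\underline\lambda\delta)$. So there is $\ell\ge2$ such that any $\ell$ consecutive updates take $a$ to a value at most $\underline\lambda\delta^2/a$, which is less than $\delta$.

Let $P>2\ell$ be a multiple of the period. For each $j\in\mathbb Z/P\mathbb Z$, define a $P$-periodic coordinate $z_j^k$ according to the residue of $k-j$ modulo $P$.

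- At residue $0$, set $z_j^k=a$.
- At residues $1,\dots,\ell$, the coordinate *descends* by (7.3), so $v_j^k=\delta$.
- At the other residues it *rests*: $z_j^k=z_j^{k-1}<\delta$, so $v_j^k=0$.

By the choice of $\ell$, at residue $0$ we have $-\delta^2/a\le v_j^k\le0$.

Let $l=k+s$ with $1\le s\le P/2$, and put $\pi_j=(v_j^l-v_j^k)(z_j^l-z_j^k)$. We have four estimates.

- If $j\not\equiv k,l$, then $\pi_j\ge0$, since every descending value of a coordinate is at least its resting value.
- Coordinate $l$ rests at time $k$, so $\pi_l\ge-\delta^2$.
- Coordinate $k$ loses at most $\min\{s\delta,a\}$ between times $k$ and $l$, so $\pi_k\ge-\delta\min\{s\delta,a\}-\delta^2$.
- If $r\in\{1,2\}$ and $r<s$, coordinate $l-r$ rests at time $k$ and descends at time $l$, so $\pi_{l-r}\ge\delta(a-(r+1)\delta)$.

Hence $\sum_j\pi_j$ is at least $-3\delta^2$ if $s=1$, at least $\delta a-6\delta^2$ if $s=2$, and at least $\delta a-7\delta^2$ if $s\ge3$. By the choice of $\delta$ and $a$, the $P$ points $x^k=(y^k,z^k)$ and the vectors $(w^k,v^k)$ satisfy (7.1).

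For small $\mu>0$, these finitely many strict inequalities remain true for the vectors
$$(w^k,v^k)-\mu\Delta^k/\lambda_k=-\nabla_1d(x^k,x^{k-1})/\lambda_k.$$
The observation following (7.1) completes the proof. ∎

**Theorem 7.3.** *In a suitable dimension, the exact method (1.1) can cycle for all sufficiently small $\mu>0$ in each of the following situations:*

(a) *$d$ is the log-quadratic distance, and $\{\lambda_k\}$ is a suitable positive periodic sequence;*

(b) *$\lambda_k=1$, and the $d_i$ are suitable functions satisfying (D1) and (D2).*

*Proof.* In both cases we verify (7.2).

(a) In this part write $\Delta^k=y^k-y^{k-1}$ and $g_i^k=\Delta_i^ky_i^{k-1}/y_i^k$. Take $y^0=(1,1)$ and $y^1=(2,\frac12)$. Then $\Delta^1=(1,-\frac12)$ and $g^1=(\frac12,-1)$, so
$$\langle g^1,\Delta^1\rangle=1,\qquad\|g^1\|\,\|\Delta^1\|=\tfrac54.$$
Join $y^1$ to $y^0$ by a smooth unit speed curve $\phi$ in the open quadrant that starts in the direction of $g^1$ and ends in the direction of $\Delta^1$. Let $y^1,\dots,y^N=y^0$ divide it into arcs of equal length $\tau$, and extend the sequence periodically. Consider
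$$\Pi:=\prod_{k=1}^N\frac{\langle g^k,\Delta^{k+1}\rangle}{\langle g^k,\Delta^k\rangle}.$$
As $\tau\to0$, the first factor is $\tau(\|g^1\|+o(1))$ and the last is $(\|\Delta^1\|+o(1))/\tau$. For $1<k<N$, with derivatives taken at $y^k$,
$$\Delta^k=\tau\phi'+O(\tau^2),\qquad g^k=\tau\phi'+O(\tau^2),\qquad\Delta^{k+1}-\Delta^k=\tau^2\phi''+O(\tau^3).$$
Since $\phi'\perp\phi''$, each of these $O(1/\tau)$ factors is $1+O(\tau^2)$. Thus $\Pi\to5/4$.

Fix $N$ so large that all factors are positive and $\Pi>1$. The recursion
$$\frac{\lambda_{k+1}}{\lambda_k}=\Pi^{1/N}\,\frac{\langle g^{k+1},\Delta^{k+1}\rangle}{\langle g^k,\Delta^{k+1}\rangle}$$
defines positive $N$-periodic stepsizes, which we scale into $(0,1]$. The product in (7.2) equals $(1-\Pi^{-1/N})\langle g^k,\Delta^{k+1}\rangle/\lambda_k$, which is positive.

(b) Define a positive scalar sequence of period $N+2$ by $\zeta_0=1/50$, $\zeta_1=1$, and
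$$\zeta_{2+j}=10(1-t)+\frac t{50}+0.9\,Nt(1-t)^2,\qquad t=\frac jN,\quad0\le j\le N.$$
Let $s_k=\zeta_k-\zeta_{k-1}$ and $e_k=s_{k+1}-s_k$. As $N\to\infty$, we have $e_0\to0.98$, $e_1=8.02$, and $e_2\to-8.1$. The other $e_k$ in a period are uniformly $O(1/N)$.

The ratios $\zeta_k/\zeta_{k-1}$ equal $50$ and $10$ for $k=1,2$. The others are at most $3/2$, since every other increase is at most $0.9$ and starts above $6$. We can therefore choose a convex $h$ satisfying (4.1), with $h'(10)=0.9$ and with $h'(t)=t-1$ at all the other ratios. Then $g_k:=\zeta_{k-1}h'(\zeta_k/\zeta_{k-1})$ equals $s_k$, except that $g_2=s_2-8.1$. Summing over a period,
$$\sum_k(g_k-g_{k+1})s_{k+1}=\sum_kg_ke_k=-\frac12\sum_ke_k^2-8.1\,e_2\ \longrightarrow\ \frac{8.1^2-8.02^2-0.98^2}2=0.1646.$$
Fix $N$ for which the sum is positive. Take $y^k=(\zeta_{k+1},\dots,\zeta_{k+N+2})$, with $d_i(x,y)=y^2h(x/y)$ in every coordinate. Each product in (7.2) equals this sum. ∎

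## 8. Concluding remarks

For translation monotone distances and stepsizes satisfying (3.1), any positive quadratic weight suffices for convergence, with exact steps or with the errors of Definition 3.1. Theorem 7.3(a) shows that this depends on the regularity of the stepsizes: bounds from above and below are not enough, even for the exact log-quadratic method.

Several questions remain open here. The exact cycles of section 7 require a small weight, and we do not know whether they exist for every $\mu<1$. We also do not know whether the dependence on $n$ in Theorem 5.4(ii) is necessary. Finally, the proof covers neither the weight $\mu=0$ nor stepsizes increasing to infinity.
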